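# On the Intractability of Ordering Features for Automata-Based SHAP Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted automata admit exact SHAP explanations in polynomial time under Markovian distributions, which makes them attractive proxies for other models. An automaton, however, reads its features in a fixed order, and many models come without one. We show that a good order cannot be found efficiently, even very approximately.

Suppose that a given model is, in some unknown order, an automaton with $r$ states. It is NP-hard to find an order achieving size $r^C$, for any constant $C$. Under the exponential time hypothesis, polynomial time cannot even achieve size $2^{r^{c/\log\log r}}$, for some $c>0$. The same holds for tree-shaped tensor networks. As a consequence, the variable ordering problem for binary decision diagrams of size $N$ is NP-hard to approximate within $N^{1-\varepsilon}$. This exponent is optimal, and earlier work excluded constant factors.

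Polynomial-time extraction remains hard when the proxy only has to reproduce the SHAP scores roughly and on average. Finally, we answer a question of Marzouk and de la Higuera: SHAP for deterministic decomposable circuits is #P-hard under Markovian distributions.

## 1. Introduction

The SHAP score (Lundberg & Lee, 2017) is a standard tool for explaining predictions, and its exact computation is hard in general. For independent features it is tractable on decision trees and on deterministic decomposable circuits (Van den Broeck et al., 2021; Arenas et al., 2023). Marzouk & de la Higuera (2024) went beyond independence with a polynomial-time algorithm for weighted automata (WAs) under Markovian distributions. Later work covers other SHAP variants and tensor trains (Marzouk et al., 2025a; 2025b).

These results suggest a two-stage method: replace a model by a small automaton, then explain the automaton. Such proxies are a stated motivation of Marzouk and de la Higuera, who treat decision trees in this way and ask about deterministic decomposable circuits. Their theorem handles the second stage. When the order of the features is known, classical algorithms handle the first, using membership and equivalence queries (Angluin, 1987; Gavaldà & Guijarro, 1995; Beimel et al., 2000).

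For non-sequential data the order has to be chosen, and the choice can change the size of the automaton exponentially. Heidari et al. (2025) list this dependence on order and topology as a limitation of tensor-network proxies. In this article we ask: *if a model is a small automaton in some order, can one find a proxy of comparable size?*

The question is an old one for ordered binary decision diagrams (OBDDs; Bryant, 1986). Finding an optimal order is NP-hard (Bollig & Wegener, 1996), and so is approximating the optimal size within any constant factor (Sieling, 2002). For the weighted analogue, Bhargava et al. (2024) prove NP-hardness and exclude constant factors under the small-set expansion hypothesis. These are the strongest earlier bounds that we know of. They leave room for an algorithm that always achieves size $r^2$, which would fully suffice for tractable explanation.

Our results are as follows:

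1. No efficient algorithm achieves polynomial size, quasi-polynomial size, or even a nearly exponential size, under standard assumptions. This gives the optimal inapproximability exponent for OBDD ordering, and shows that automata cannot be learned efficiently, as automata, when the order is unknown (Section 3).
2. Polynomial-time extraction remains hard for proxies whose SHAP scores are only roughly right on average. This holds under every Markovian distribution whose parameters are bounded away from zero (Section 4).
3. SHAP for deterministic decomposable circuits is #P-hard under every fixed positive homogeneous binary chain with dependent features (Section 5).

The proofs do not use the PCP theorem. The idea of placing literals on edges and substituting a graph into itself comes from work on min-max network problems (Kasperski & Zieliński, 2009). Two additions make the large gap possible here. Every substituted copy receives its own selector features, and the graph is designed so that an automaton never has to track two copies of the same level at once.

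## 2. Background

Features are binary, logarithms are in base 2, and Boolean models take values in $\{-1,1\}$ unless stated otherwise. We write $f_M$ for the function computed by a model $M$.

• **Decision diagrams.** A *free binary decision diagram* (FBDD) is a branching program that tests each feature at most once on every path. FBDDs include decision trees (DT) and are a special case of deterministic decomposable circuits. An OBDD is an FBDD whose paths all respect one order.

• **Markovian distributions.** These have the form $P(x)=P_{init}(x_1)\prod_{i<n}P_i(x_{i+1}\mid x_i)$. We call $P$ *$\theta$-positive* if all its parameters are at least $\theta>0$.

• **Complexity assumptions.** QP is deterministic quasi-polynomial time. We use the exponential time hypothesis (ETH) in the following equivalent form: 3SAT with $q$ clauses cannot be solved in time $2^{o(q)}$ (Impagliazzo et al., 2001). Randomized ETH is the same statement for randomized algorithms.

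### 2.1. Automata, orders and layouts

• **Weighted automata.** A WA $A=\langle\alpha,\{A_0,A_1\},\beta\rangle$ of size $R$ has $R\times R$ transition matrices. Together with an order $\sigma$ of the features, it computes
$$f_A(x)=\alpha^TA_{x_{\sigma(1)}}\cdots A_{x_{\sigma(n)}}\beta .$$

• **Residual automata.** Fix a function $f$ and an order. A *residual* at position $i$ is a function obtained by assigning the first $i$ features. Taking one state for each position and each residual at that position gives the *residual automaton*. It is both a deterministic WA and an OBDD. We call $f$ *$r$-sequential* if this automaton has at most $r$ states in some order. This implies $r>n$.

• **Layouts.** A *layout* is a tree whose leaves are the features and whose inner nodes have degree 3. Each edge defines a *cut* $(X,Y)$ of the features. Across a cut, $f$ is a matrix with rows indexed by assignments of $X$ and columns by assignments of $Y$. Let $\mathrm{rk}(f,\mathcal T)$ be the largest rank of these matrices over the cuts of the layout $\mathcal T$.

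An order is identified with its caterpillar layout, whose cuts separate a prefix or a single feature from the rest. If a WA or an OBDD of size $R\ge2$ computes $f$ in the order $\sigma$, then
$$\mathrm{rk}(f,\sigma)\le R, \tag{1}$$
because the matrix of a prefix cut factors through the states.

The same bound holds for a tensor train or tree tensor network of bond dimension $R$ on its own layout. It holds up to a polynomial for structured deterministic decomposable circuits (Bova et al., 2016). A lower bound on $\mathrm{rk}$ therefore applies to all of these formalisms.

### 2.2. The SHAP score

With $v(S)=\mathbb E_{z\sim P}[f(z)\mid z_S=x_S]$, define
$$\mathrm{SHAP}(f,x,i,P)=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\,\big[v(S\cup\{i\})-v(S)\big].$$
The scores satisfy the efficiency identity
$$\sum_i\mathrm{SHAP}(f,x,i,P)=f(x)-\mathbb E_P f. \tag{2}$$

We measure the explanation error of a proxy $f'$ by
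$$\Delta_P(f,f')=\mathbb E_{x\sim P}\Big(\sum_i\big|\mathrm{SHAP}(f,x,i,P)-\mathrm{SHAP}(f',x,i,P)\big|\Big)^2 .$$
By (2) and the triangle inequality,
$$\Delta_P(f,f')\ge\mathrm{Var}_P(f-f'). \tag{3}$$

We study two problems. In both, $r$ is given in unary.

• **Problem:** $\texttt{ORDER}(\mathcal M,\gamma)$
**Instance:** A model $M\in\mathcal M$ and an integer $r$, with the promise that $f_M$ is $r$-sequential.
**Output:** A layout $\mathcal T$ with $\mathrm{rk}(f_M,\mathcal T)\le\gamma(r)$.

• **Problem:** $\texttt{PROXY}(P)$
**Instance:** An integer $r$ and an FBDD $M$ of size at most $r$, with the promise that $f_M$ is $r$-sequential.
**Output:** A WA $A$, of any size and in any order, with $\Delta_P(f_M,f_A)\le0.99$.

The first problem asks only for the layout, so its output is short even when $\gamma$ is huge. Both problems supply the model explicitly, so the lower bounds also apply to algorithms that can only evaluate it.

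## 3. The problem ORDER is intractable

**Theorem 3.1.**

**(a)** *Unless* $\mathrm P=\mathrm{NP}$, *there is no constant $C$ for which* $\texttt{ORDER}(\mathrm{DT},r^C)$ *has a polynomial-time algorithm.*

**(b)** *Unless* $\mathrm{NP}\subseteq\mathrm{QP}$, *there is no $\varepsilon\in(0,1)$ for which* $\texttt{ORDER}\big(\mathrm{FBDD},2^{2^{(\log r)^{1-\varepsilon}}}\big)$ *has a quasi-polynomial-time algorithm.*

**(c)** *There is $c>0$ such that, under ETH,* $\texttt{ORDER}\big(\mathrm{FBDD},2^{r^{c/\log\log r}}\big)$ *has no polynomial-time algorithm.*

Fix a 3CNF formula $\varphi$ with $q\ge2$ clauses, each having three literal occurrences, and let $\ell=\lceil\log q\rceil$. The proof has three steps.

1. *A graph with conflicts.* If $\varphi$ is satisfiable, the graph can be swept from sources to sinks without ever crossing two conflicting edges at once. Conversely, a separation that crosses no conflicting pair reveals a satisfying assignment (Lemma 3.2).
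2. *The model.* We substitute the graph into itself $h$ times. In a good order, each level multiplies the number of states by a polynomial in $q$ (Lemma 3.3).
3. *Decoding.* In a layout that reveals no satisfying assignment, each level squares the lower bound on the rank (Lemma 3.4).

The three lemmas are proved in Appendices A–C.

### 3.1. Step 1: A graph with conflicts

A *clash* is a pair of complementary literal occurrences in different clauses. The formula is satisfiable exactly when one can pick an occurrence from each clause without picking a clash.

A *cell* from a vertex $s$ to a vertex $t$ consists of the following internally disjoint directed paths from $s$ to $t$:

- For each clause, a path of five edges: an *entry* edge, three *literal* edges (one per occurrence), and an *exit* edge.
- For each clash $\{o,o'\}$, two *guard* paths, one for $o$ and one for $o'$. Each has four edges, called in order *entry*, *wait*, *pass* and *exit*.

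The graph $H$ has sources $s_1,\dots,s_7$, sinks $t_1,\dots,t_7$, and a separate cell from each source to each sink. It has $O(q^2)$ edges. The following pairs of edges are its *conflicts*:

- **(C1)** Two entry edges leaving different sources, or two exit edges entering different sinks.
- **(C2)** Within one cell, the two wait edges of a clash.
- **(C3)** Within one cell, the pass edge of a guard for $o$ and the literal edge of $o$.

Conflicting edges never share an endpoint.

**Lemma 3.2.**

1. *If $\varphi$ is satisfiable, the vertices of $H$ have an order, called a schedule, with the following properties. Every edge points forward. The sources and sinks appear in the order $s_1,\dots,s_7,t_1,\dots,t_7$, and $t_7$ is last. In every conflict, both endpoints of one edge precede both endpoints of the other.*
2. *Suppose that every vertex is marked left, right, or both, that three sources are marked left, and that three sinks are marked right. In polynomial time one can find either a satisfying assignment of $\varphi$, or a conflict whose two edges each have a left tail and a right head.*

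### 3.2. Step 2: Construction of the model

Fix integers $h\ge1$ and $1\le b\le q$.

A *$0$-block* is a list of $9b$ features. A *$j$-block* is the concatenation of seven disjoint $(j-1)$-blocks, called its *sub-blocks*.

Let $\lambda=O(\ell)$ be the least integer such that $2^\lambda$ is at least $9b$ and at least the number of conflicts. A *selector* is a list of $\lambda$ features. Fix a surjection from selector values onto the conflicts.

A *gadget of level $j$* on disjoint $j$-blocks $S,T$ is a function of $S$, $T$ and some fresh *private* features. It is defined recursively.

• **Level 0.** Write $S=(x_i)$ and $T=(y_i)$, with indices modulo $9b$. The private features form one selector, read as an integer $z$. The value of the gadget is
$$(-1)^{\sum_i x_iy_{i+z}} .$$

• **Level $j\ge1$.** Assign the sub-blocks of $S$ to the sources of $H$ and those of $T$ to the sinks, in order. Assign a fresh $(j-1)$-block to every other vertex. For each edge $e$, create a gadget $g_e$ of level $j-1$ on the blocks of its tail and its head. Add one fresh selector. If the selector names the conflict $\{e,e'\}$, the value of the gadget is
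$$g_e\cdot g_{e'} .$$

These two factors have disjoint feature sets, because $e$ and $e'$ share no endpoint. Let $g$ be the gadget of level $h$.

**Lemma 3.3.** *There is an absolute integer constant $\kappa$ such that the following hold with $r=2^{\kappa(b+h\ell)}$.*

1. *The function $g$ has at most $r$ features and an FBDD of size at most $r$, constructible in time $\mathrm{poly}(r)$.*
2. *It has a decision tree of depth at most $2^{h+1}(\lambda+9b)$ whose paths respect one known order. The tree is constructible in time polynomial in its size and $r$.*
3. *If $\varphi$ is satisfiable, then $g$ is $r$-sequential.*

### 3.3. Step 3: Decoding a layout

Let $k=b\,2^h$, and let $\mathcal T$ be a layout of a set containing the features of $g$. A *witness* for $g$ in $\mathcal T$ consists of:

- a cut $(X,Y)$ of $\mathcal T$;
- an assignment $\zeta$ of fewer than $2^{h+1}\lambda$ selector features;
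- $k$ disjoint pairs $(u_i,v_i)\in X\times Y$ of block features.

These must satisfy
$$g|_\zeta=(-1)^{\sum_{i=1}^k u_iv_i}\cdot g', \tag{4}$$
where $g'$ takes values $\pm1$ and does not depend on the paired features.

Fixing all unpaired features in (4) leaves a $2^k\times2^k$ Hadamard matrix, up to sign. A witness therefore implies $\mathrm{rk}(g,\mathcal T)\ge2^k$.

**Lemma 3.4.** *Given $\mathcal T$, one can find either a satisfying assignment of $\varphi$ or a witness, in time polynomial in $r$ and the size of $\mathcal T$.*

*Proof (Theorem 3.1).* Suppose that $\gamma(r)<2^k$. Run the assumed algorithm on $(g,r)$, stop it at its time bound, and apply Lemma 3.4 to any layout it returns.

If $\varphi$ is satisfiable, the promise holds by Lemma 3.3. The returned layout then admits no witness, so we obtain a satisfying assignment. If $\varphi$ is unsatisfiable, we obtain none. This decides 3SAT. It remains to choose $b$ and $h$, and we may assume that $q$ is large.

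(a) Take a constant $h$ with $2^h>2\kappa C$, and let $b=h\ell$. Then $C\log r=2\kappa Cb<k$. Both $r$ and the decision tree of Lemma 3.3 have size polynomial in $q$.

(b) Take $b=1$ and $h=\ell^a$, where $a=\lceil2/\varepsilon\rceil$. Then $r$ is quasi-polynomial in $q$. Moreover $(\log r)^{1-\varepsilon}=O(\ell^{a-1})<h$, so $\gamma(r)<2^{2^h}=2^k$.

(c) Take $b=1$ and $h=\lceil\sqrt q\rceil$. Then $\log r\le2\kappa h\ell$ and $\log\log r\ge\log h\ge\ell/4$. With $c=1/(9\kappa)$ we get $r^{c/\log\log r}<2^h=k$. The total running time is $\mathrm{poly}(r)=2^{o(q)}$. ∎

### 3.4. Consequences for minimization and learning

**Corollary 3.5.** *Let $\varepsilon\in(0,1)$. Unless* $\mathrm P=\mathrm{NP}$, *no polynomial-time algorithm turns every OBDD of size $N$ into an equivalent OBDD of size at most $N^{1-\varepsilon}\cdot\mathrm{OPT}$, where $\mathrm{OPT}$ is the minimum size over all orders. The same holds for WAs.*

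Returning the input achieves the ratio $N$, so the exponent is optimal.

*Proof.* Use the instances of Theorem 3.1(a) with $C=1+1/\varepsilon$. Their decision trees respect a known order, so they give an OBDD, and a WA, of size $N_0=r^{O(1)}$.

Apply the assumed algorithm repeatedly to its own output. If $\varphi$ is satisfiable, the successive sizes obey $N_{i+1}\le N_i^{1-\varepsilon}r$. Hence
$$\log N_i\le(1-\varepsilon)^i\log N_0+\varepsilon^{-1}\log r .$$
After a constant number of rounds, $N_i\le r^C<2^k$. By (1) and Lemma 3.4, the resulting order reveals a satisfying assignment. ∎

Next, consider a deterministic learner for $r$-sequential functions. It knows $n$ and $r$, asks membership queries, and asks equivalence queries until one is accepted. Its hypotheses are WAs with rational weights, each in an order of its choice.

**Corollary 3.6.** *No such learner runs in time $\mathrm{poly}(r)$ unless* $\mathrm P=\mathrm{NP}$. *Under ETH, none runs in time $2^{2^{o(\sqrt{\log r})}}$.*

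*Proof.* For the first claim, use the parameters of Theorem 3.1(a). For the second, take $b=1$ and $h=\ell$. Then $k\ge q$, $\log r=O(\ell^2)$, and the learner's time bound is $2^{q^{o(1)}}$. In both cases every hypothesis has size $R<2^k$.

Simulate the learner on $g$ up to its time bound, answering membership queries by evaluation. At an equivalence query, apply Lemma 3.4 to the order of the hypothesis. Stop if this gives a satisfying assignment.

Otherwise we have a witness. Keep $\lfloor\log R\rfloor+1\le k$ of its pairs and fix all other features consistently with $\zeta$. On the remaining inputs, of which there are at most $4R^2$, the matrix of $g$ has rank greater than $R$. One of these inputs is therefore a counterexample, and we find it by enumeration.

No equivalence query is ever accepted in this simulation. If $\varphi$ is satisfiable, the simulation must therefore stop with a satisfying assignment. ∎

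## 4. The problem PROXY is intractable

An explanation method does not need an exact copy of the model. We now show that even a rough one is hard to find.

**Theorem 4.1.** *Fix $\theta>0$ and any $\theta$-positive Markovian distribution $P$ on binary sequences. Unless* $\mathrm{NP}=\mathrm{RP}$, *no randomized polynomial-time algorithm solves* $\texttt{PROXY}(P)$ *with probability at least $2/3$. Under randomized ETH, none does so in time $r^{o(\log r/\log\log r)}$.*

*Both statements hold even if the output only has to satisfy* $\mathrm{Var}_P(f_M-f_A)\le0.99$.

For comparison, the zero function achieves variance at most $1$.

### 4.1. Proof of Theorem 4.1: Reduction strategy

A witness concerns only the rare inputs that agree with $\zeta$. We multiply many copies of $g$, so that almost every input activates the witness of some copy.

We may take $\theta$ rational. Set
$$p=\theta^2,\qquad b=2^h\ell,\qquad D=2^{h+1}\lambda,\qquad J=\lceil6p^{-D}\rceil .$$
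Let $F$ be the product of $J$ copies of $g$ on disjoint features. Place these features at the odd positions of the chain. Follow each with an *idle* feature, which $F$ ignores.

**Lemma 4.2.** *Suppose that every copy of $g$ has a witness in a layout $\mathcal T$, and that $\mathrm{rk}(f',\mathcal T)\le R$. Then*
$$\mathbb E_P(F-f')^2\ge(1-e^{-6})\big(1-R\,2^{-p^2k}\big).$$

The proof is in Appendix D.

*Proof (Theorem 4.1).* By (3), it suffices to treat the variance condition. Let $r'=4Jr$, with $r$ as in Lemma 3.3.

Read the copies one after another, remembering the sign so far, and read the idle features last. This shows that $F$ has an FBDD of size at most $r'$, and that $F$ is $r'$-sequential when $\varphi$ is satisfiable. With constants depending only on $\theta$,
$$\log r'=\Theta(2^h\ell),\qquad k=4^h\ell=\Theta(2^h\log r'). \tag{5}$$

Run the assumed algorithm on $(F,r')$ up to its time bound $\tau$. Its output $A$ has size at most $\tau$. Apply Lemma 3.4 to the order of $A$ and to every copy of $g$.

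Suppose that all copies give witnesses. The function $f'=f_A+\mathbb E_P(F-f_A)$ has rank at most $\tau+1$ in this order. Provided that
$$(\tau+1)\,2^{-p^2k}\le1/200, \tag{6}$$
Lemma 4.2 gives $\mathrm{Var}_P(F-f_A)>0.99$. So, under (6), every successful run reveals a satisfying assignment.

If $\tau$ is polynomial in $r'$, then by (5) a large constant $h$ ensures (6). The whole procedure is then polynomial in $q$, so $\mathrm{NP}=\mathrm{RP}$.

For the second claim, take $h=\lfloor\ell/3\rfloor$. Then $b\le q$ for large $q$, and
$$k=\Theta\big((\log r')^2/\log\log r'\big)=o(q).$$
The assumed time bound is $\tau=2^{o(k)}$. So (6) holds, and 3SAT is solved in randomized time $2^{o(q)}$. ∎

The same proof applies when the proxy is a tree tensor network.

## 5. SHAP for deterministic decomposable circuits is #P-hard under Markovian distributions

The algorithm of Marzouk & de la Higuera (2024) uses an automaton that reads the features in the order of the chain. A small automaton in another order does not suffice, even when that order is known.

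**Theorem 5.1.** *Fix a homogeneous binary chain $P$ with positive rational parameters and transition matrix $Q$. If the rows of $Q$ are equal, SHAP for deterministic decomposable circuits under $P$ is computable in polynomial time. Otherwise it is #P-hard under Turing reductions, even for OBDDs with at most three nodes per level.*

*Proof.* Equal rows make the features independent, and this case is due to Arenas et al. (2023).

Suppose now that $\det Q\ne0$, and define
$$B(a,a')=Q(0,a)\,Q(a,a')\,Q(a',0).$$
This matrix is positive and has rank 2. It is symmetric, since both off-diagonal entries equal $Q(0,0)Q(0,1)Q(1,0)$. Bulatov & Grohe (2005) prove that, for every symmetric positive rational matrix $B$ of rank at least 2, it is #P-hard to compute
$$Z_B(G)=\sum_{(a_v)_{v\in V}}\ \prod_{uv\in E}B(a_u,a_v)$$
for a given multigraph $G=(V,E)$. We may assume that $G$ has no isolated vertex.

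Use $3|E|+1$ features. Positions $3j-1$ and $3j$ stand for the endpoints of the $j$-th edge, and the other positions are separators. Let $f$ be the $0/1$ indicator that all separators are $0$ and that positions standing for the same vertex agree.

Read the separators first and then the other positions, vertex by vertex. This gives an OBDD for $f$ with at most three nodes per level. By construction, $\mathbb E_Pf=P_{init}(0)\,Z_B(G)$. By (2), the SHAP scores of any single input determine this number. ∎

## 6. Conclusion

The transparency of weighted automata depends on knowing the order in which to read the features. Under standard assumptions, that order cannot be recovered efficiently from the model, even with a nearly exponential allowance in size. Tree-shaped proxies do not remove the obstacle, and tolerating a large error does not restore polynomial time.

Our lower bounds on extraction concern proxies with one global order or tree. They do not exclude proxies whose order depends on the input, nor the estimation of individual SHAP scores by sampling. Two questions remain open. Is $\texttt{ORDER}(\mathrm{FBDD},2^{r^\delta})$ NP-hard for some $\delta>0$? Does $\texttt{PROXY}$ have a quasi-polynomial-time algorithm?

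## A. Proof of Lemma 3.2

• **Part 1.** We describe the schedule using one token per path. Listing a source places tokens on its entry edges. Moving a token to the next edge lists the vertex between the two edges. Listing a sink removes the tokens from its exit edges.

An edge is thus occupied exactly from the listing of its tail to the listing of its head. Since conflicting edges share no endpoint, it suffices to ensure that they are never occupied simultaneously.

Fix a satisfying assignment and pick a true occurrence in each clause. Every clash contains an occurrence that was not picked. Choose one such occurrence, call its guard *leading*, and call the other guard of the clash *trailing*.

To *open* a cell, perform these phases in order:

1. Move each clause token to its picked literal edge.
2. Move each leading token to its pass edge.
3. Move each trailing token to its wait edge.

To *close* the cell, perform these phases in order:

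4. Move each leading token to its exit edge.
5. Move each clause token to its exit edge.
6. Move each trailing token to its exit edge.

The schedule is as follows. For $a=1,\dots,7$, list $s_a$ and open all cells leaving it. Then, for $a=1,\dots,7$, close all cells entering $t_a$ and list $t_a$. All edges point forward, and the sources and sinks appear as required. We check the three kinds of conflict.

*(C1).* The entry edges of $s_a$ are vacated before $s_{a+1}$ is listed. The exit edges of $t_{a+1}$ are reached only after $t_a$ is listed.

*(C2).* The leading wait edge is occupied only within phase 2. The trailing wait edge is first occupied in phase 3.

*(C3).* A leading pass edge is occupied from phase 2 to phase 4. Its literal was not picked, so that literal edge is occupied only within phase 1 or only within phase 5. A trailing pass edge is occupied only within phase 6, when all literal edges of the cell have been vacated.

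• **Part 2.** Match three left sources with three right sinks, and consider the three corresponding cells. On each of their paths, select the first edge whose head is marked right. Its tail is either the source or a vertex not marked right, so the tail is marked left. If two selected edges conflict, return them.

Otherwise, by (C1), at most one of the three cells has a selected entry edge, and at most one has a selected exit edge. Some cell therefore has neither. In that cell, one occurrence is selected from each clause.

Consider a clash. By (C2), at least one of its two guards has its pass edge selected. By (C3), the corresponding occurrence is not selected. The selected occurrences thus contain no clash, and making them true satisfies $\varphi$. ∎

## B. Proof of Lemma 3.3

• **Part 1.** Let $m=O(q^2)$ be the number of edges of $H$, and let $n_j$ count the private features of a gadget of level $j$. Then $n_0=\lambda$ and
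$$n_j\le\lambda+m\,(n_{j-1}+9b\,7^{j-1}).$$
Since $b\le q$, the function $g$ has $n=q^{O(h)}$ features.

At level 0, an FBDD reads the selector and then the pairs $(x_i,y_{i+z})$, remembering the current sign. It has $O(2^\lambda b)$ nodes.

At level $j$, it reads the selector and runs the diagram of $g_e$. According to the result, it then runs the diagram of $g_{e'}$ or of $-g_{e'}$. No feature is read twice, since $g_e$ and $g_{e'}$ have disjoint feature sets. Each level multiplies the size by $O(2^\lambda)$, so the final size is $q^{O(h)}$.

• **Part 2.** Order the selectors by decreasing level, and put all block features last. The relevant selectors of each level are determined by those of the higher levels. There are $2^{h+1}-1$ relevant selectors in all, and they determine $2^h$ gadgets of level 0, each with $18b$ block features. Querying just these features, in the fixed order, gives the tree.

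• **Part 3.** Put $W_j=2^{9b+(j+1)(\lambda+1)}$. We show by induction that a gadget of level $j$ on $(S,T)$ has an order with two properties:

- **(i)** It contains the list $S$ followed by the list $T$ as a subsequence, and it ends with the last feature of $T$.
- **(ii)** There are at most $W_j$ residuals at each position.

*Level 0.* Read the selector, then $S$, then $T$. A residual is determined by the values read from the selector and from $S$, together with one sign. This gives at most $W_0$ residuals.

*The order at level $j$.* Write the blocks of the vertices of $H$ in the order of the schedule, and call this list the *spine*. For each edge $e$, the order of $g_e$ given by induction agrees with the spine on the two end blocks, because $e$ points forward.

By (i), each private feature of $g_e$ is followed, in the order of $g_e$, by some feature of these two blocks. Insert the private feature into the gap of the spine just before the first such feature. Within each gap, preserve the relative order of the features of each gadget. Different edges have disjoint private features, so these requirements are compatible. Finally, put the new selector first.

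The resulting order satisfies (i) and restricts to the inductive order on every $g_e$.

*Counting residuals.* Let $\{e,e'\}$ be a conflict, with $e$ first in the schedule. No feature of $g_e$ comes after the end of the head block of $e$. No feature of $g_{e'}$ comes before the gap preceding the tail block of $e'$. Hence all features of $g_e$ precede all features of $g_{e'}$.

While the selector is being read, there are at most $2^\lambda$ residuals. At a later position, fix the value of the selector and let $\{e,e'\}$ be the conflict it names. There are two cases:

- No feature of $g_{e'}$ has been read. Then there are at most $W_{j-1}$ residuals.
- All features of $g_e$ have been read. Then $g_e$ contributes only a sign, and there are at most $2W_{j-1}$ residuals.

Summing over selector values gives at most $2^{\lambda+1}W_{j-1}=W_j$ residuals, which proves (ii).

The residual automaton of $g$ therefore has at most $(n+1)W_h=2^{O(b+h\ell)}$ states. Choose $\kappa$ large enough to cover this bound and those of Part 1. ∎

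## C. Proof of Lemma 3.4

A set of features *holds* a $0$-block if it contains at least $3b$ of its features. It holds a $j$-block if it holds at least three of the seven sub-blocks. Induction and the pigeonhole principle give:

> $(*)$ If the features are partitioned into at most three sets, then every block is held by at least one of them.

### C.1. Finding the cut

Let $S,T$ be the two $h$-blocks of $g$. We claim that $\mathcal T$ has a cut $(X,Y)$ such that $X$ holds $S$ and $Y$ holds $T$. We use the usual orientation argument for trees.

Suppose that there is no such cut, and consider any cut. By $(*)$, one side $X$ holds $S$. The other side $Y$ then does not hold $T$. By $(*)$ again, $X$ holds $T$, so $Y$ does not hold $S$. Thus exactly one side of every cut holds $S$. Direct each edge of $\mathcal T$ toward that side.

Some node has no outgoing edge. It cannot be a leaf, because a single feature does not hold $S$. It cannot be an inner node, because its three branches would partition the features with none holding $S$, contrary to $(*)$.

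This proves the claim. The cut is found by testing every edge.

### C.2. Descending through the gadgets

Keep $(X,Y)$ fixed. Consider a gadget of level $j$ whose first block is held by $X$ and whose second block is held by $Y$. We show by induction that one can find either a satisfying assignment, or values for $2^{j+1}-1$ selectors and $b\,2^j$ pairs for which the gadget has the form (4).

*Level 0.* At least $9b^2$ pairs $(x_i,y_{i'})$ lie in $X\times Y$. They are divided among the $9b$ shifts $i'-i$, so some shift $z$ accounts for at least $b$ of them. Set the selector to $z$ and keep $b$ such pairs. Each feature occurs in only one term of $\sum_ix_iy_{i+z}$, so (4) holds.

*Level $j\ge1$.* Mark a vertex of $H$ left if $X$ holds its block, and right if $Y$ holds its block. By $(*)$, every vertex receives a mark. By the definition of holding, at least three sources are marked left and at least three sinks are marked right.

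Apply Lemma 3.2(2). If it returns a satisfying assignment, we are done. Otherwise it returns a conflict $\{e,e'\}$ such that the induction hypothesis applies to both $g_e$ and $g_{e'}$. Set the selector to this conflict and recurse on both gadgets.

If neither call returns a satisfying assignment, take the union of their selector values and the union of their pairs. Since the two gadgets have disjoint feature sets, their product has the form (4), with twice as many pairs.

The recursion visits fewer than $2^{h+1}\le 2r$ gadgets, so it runs in the stated time. ∎

## D. Proof of Lemma 4.2

Fix one witness for each copy of $g$, and condition on the idle features. By the Markov property, the remaining features become independent. Each takes either value with probability at least $\theta^2=p$, because this probability is a product of two parameters of the chain divided by a number at most $1$. Note that $p\le1/4$.

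Call a copy *active* if its selectors agree with the assignment $\zeta$ of its witness. These events are independent, and each has probability at least $p^D$. So some copy is active with probability at least
$$1-(1-p^D)^J\ge1-e^{-6}.$$

Condition on all selectors, suppose that some copy is active, and take the first active one. Condition further on every feature except the $2k$ paired features of its witness. These remain independent. Let $\mu_i$ and $\nu_i$ be the laws of $u_i$ and $v_i$.

View $F$ and $f'$ as matrices with rows indexed by $u=(u_i)$ and columns by $v=(v_i)$. Multiply each row and each column by the square root of its probability. The conditional mean of $(F-f')^2$ is then the squared Frobenius distance between the two scaled matrices.

The scaled matrix of $f'$ has rank at most $R$, since it comes from a submatrix across a cut of $\mathcal T$. By (4), the scaled matrix of $F$ is
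$$K=\pm K_1\otimes\cdots\otimes K_k,\qquad K_i(a,a')=\sqrt{\mu_i(a)\nu_i(a')}\,(-1)^{aa'} .$$

Each $K_i$ has Frobenius norm $1$, and
$$|\det K_i|=2\sqrt{\mu_i(0)\mu_i(1)\nu_i(0)\nu_i(1)}\ge2p(1-p)\ge p .$$
Its smaller singular value is therefore at least $p$, so the square of its larger singular value is at most $1-p^2$.

It follows that $K$ has Frobenius norm $1$ and that each of its squared singular values is at most $(1-p^2)^k\le2^{-p^2k}$. By the Eckart–Young theorem, the squared distance from $K$ to any matrix of rank at most $R$ is at least $1-R\,2^{-p^2k}$. Averaging over the conditioning proves the lemma. ∎
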